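# Arcsine Laws and a Phase Transition for Recursive Posterior Sampling of Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can optimize a function by modelling it as a Gaussian process, drawing a point from the posterior of the location where the gradient vanishes, evaluating the function there, and repeating. Roy and Bhattacharya (2020) proposed such a scheme and analysed it under an infill assumption on the design. The design, however, is generated by the scheme itself. In this article we ask how its points are distributed.

For their pseudo-posterior we prove, in every dimension, that the points almost surely equidistribute according to the equilibrium measure of the support of the prior. On a box this is the product of arcsine laws. The limit is the same for every nonconstant objective in a class that contains all polynomials and almost all prior sample paths. When the support shrinks to a minimum at their recommended logarithmic rate, the sampled gradient norms are asymptotically stochastically larger than those obtained by ignoring the data.

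We trace this behaviour to a phase transition. In one dimension, raise the exact posterior density of a zero derivative to a power $\theta$. The points follow the arcsine law if $\theta<1$, find all stationary points if $\theta=1$, and collapse onto one of them if $\theta>1$. In every dimension, an exact Bayesian recursion finds all interior local minima of almost every prior path, with frequencies inversely proportional to their Hessian determinants. It needs neither infill nor derivative evaluations.

*Keywords:* Equilibrium measure; Gaussian derivative process; Gibbs posterior; Kac–Rice formula; Leja points; Sequential design.

## 1 Introduction

Many optimization problems call for all the optima of a function, together with a measure of uncertainty about them. Gaussian processes are attractive here because their gradients are again Gaussian. Roy and Bhattacharya (2020), henceforth RB, use this to define a pseudo-posterior for a stationary point. They sample from it, add the sampled points to the data, and repeat. Their convergence theory assumes that the design becomes dense.

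In this article we study the design that the recursion actually produces. It is subject to feedback. A draw near an optimum sharply reduces the posterior variance there, and this alters the probability of the next draw near that optimum. We show that the feedback decides the limit.

Under the pseudo-posterior of RB, a few visits make an optimum repel further samples. The points then follow a law that does not depend on the objective (Theorem 6). A slowly shrinking tolerance on the true gradient does force them towards a minimum, but they crowd against the boundary of the tolerance region (Theorem 7). In one dimension the arcsine law also results from any tempering of the exact posterior, and the Bayesian learning rate is critical (Theorem 10). In all dimensions, an exact Bayesian recursion determines the local minima and their number (Theorem 11).

The closest statistical work is that of Li et al. (2021), who study a model of Yu et al. (2020). For noisy univariate data at independent random inputs, they show that the posterior of a stationary point approaches a mixture with inverse-curvature weights. There is no feedback in their setting. We obtain these weights for self-generated noiseless designs, extend them to all dimensions, and show that they are unstable under tempering. Inatsu et al. (2019) enumerate local minima by a different method, based on confidence intervals. Bånkestad et al. (2026) study the boundary bias of variance-driven acquisition rules.

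On the analytic side, Pouchol (2024) proves equidistribution in the complex plane for points drawn with density proportional to $\prod_i|z-z_i|$. We borrow the strategy of showing that random points are nearly greedy. Our densities depend on the data and can peak at stationary points, so some draws are far from greedy and must be counted. We also use the determinant argument for Leja sequences (see Bloom et al., 2012), a truncation of the kernel as in Karvonen et al. (2021), and the theorem of Berman et al. (2011). We know of no earlier limit law for the recursion considered here.

Section 2 defines the recursion, and Section 3 gives estimates valid for arbitrary designs. Section 4 proves convergence to the equilibrium measure, and Section 5 establishes the phase transition. Section 6 treats the exact Bayesian recursion. Examples and concluding remarks follow in Sections 7 and 8.

## 2 Posterior Gaussian derivative process and recursive sampling

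### 2.1 The class of objective functions

Let $\mathcal X\subset\mathbb R^d$ be a compact box. We take unit length scales, so the correlation is $c(x,y)=\exp(-|x-y|^2/2)$. Its reproducing kernel Hilbert space $\mathcal H$ is translation invariant and has the orthonormal basis
$$\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!},\qquad \alpha\in\mathbb N_0^d.$$
We write $c_y=c(\cdot,y)=\sum_\alpha\phi_\alpha(y)\phi_\alpha$.

Call $f$ *tempered* if $f=\sum f_\alpha\phi_\alpha$ with $|f_\alpha|$ bounded by a polynomial in $|\alpha|$. Tempered functions are entire. The class contains $\mathcal H$ and almost every path of the centred process with covariance $c$. It contains the constant $1$ and is closed under multiplication by coordinates, so it contains all polynomials. By Cramér's bound for Hermite polynomials, it also contains sines and cosines of linear forms.

### 2.2 Posterior of the derivative process

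We use the prior of RB. The process $g$ has covariance $\sigma^2c$ and an affine mean with conjugate normal coefficients, and $\sigma^{-2}$ is gamma with shape $a$ and rate $b$. After the coefficients are integrated out, $g$ given $\sigma$ has an affine mean $\mu_0$ and covariance $\sigma^2\hat c$, where
$$\hat c(x,y)=c(x,y)+\sum_{l=0}^d h_l(x)h_l(y)$$
and the $h_l$ are affine.

Let $D_n=\{(x_i,f(x_i)):i\le n\}$, with distinct $x_i\in\mathcal X$. Let $\hat\mu_n$ be the posterior mean, and let $\sigma^2\hat\Sigma_n(x)$ be the covariance of $\nabla g(x)$ given $\sigma$ and $D_n$. With $\mathbf e=(f(x_i)-\mu_0(x_i))_{i\le n}$, put
$$\Delta_n=2b+\mathbf e^T[\hat c(x_i,x_j)]^{-1}\mathbf e,\qquad t_n=\left(1+\frac{\nabla\hat\mu_n^T\,\hat\Sigma_n^{-1}\,\nabla\hat\mu_n}{\Delta_n}\right)^{-1/2}.$$

### 2.3 Pseudo-posteriors for a stationary point

We consider the weights
$$w_n(x)=\big(\det\hat\Sigma_n(x)\big)^{-\theta/2}\,t_n(x)^{p_n}.\tag{2.1}$$
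Equation (3.1) of RB is the case $\theta=0$, $p_n=2(a+d)$, which we call the *RB weight*.

The exact posterior density of $\nabla g(x)$ at zero is proportional to (2.1) with $\theta=1$ and $p_n=2a+n+d$. Raising it to a learning rate $\theta>0$, as in a Gibbs posterior, gives $p_n=\theta(2a+n+d)$.

Omitting the determinant amounts to evaluating the density of the studentized gradient $\hat\Sigma_n^{-1/2}\nabla g$ at zero. Thus $\theta=0$ and $\theta=1$ correspond to two ways of conditioning on the same null event.

### 2.4 The recursion

**Algorithm 1.** Start from any $n_0$ distinct points of $\mathcal X$. For $n\ge n_0$:

1. Draw $x_{n+1}$ from the density $q_n=w_n1_{K_n}/Z_n$, where $K_n$ is the support of a uniform prior and $Z_n=\int_{K_n}w_n$.
2. Evaluate $f(x_{n+1})$ and add it to the data.

This is the algorithm of RB with one point added per stage and with exact draws in place of importance resampling. Their convergence theorem also passes to the limit of exact draws. Their prior supports are the sets
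$$B(\eta)=\{x\in\operatorname{int}\mathcal X:\ |\nabla f(x)|<\eta,\ \nabla^2f(x)\succ0\}.$$

**Assumption 2.1.** The following conditions are in force in Sections 3–5.

**(A1)** The function $f$ is tempered and nonconstant.

**(A2)** The sets $K_n\subset\mathcal X$ are compact and nonincreasing, and one of the following holds.

- **(a)** $K_n=K$ is the closure of a nonempty open semianalytic set, such as $\operatorname{int}\mathcal X$ or $B(\epsilon)$. We then put $\eta_n=1$ and fix an interior point $z$.
- **(b)** $K_n$ is convex for large $n$, and $(K_n-z)/\eta_n$ converges in the Hausdorff metric to a convex body $K$ with $0$ in its interior. Here $\eta_n\downarrow0$ and $\eta_{\lfloor n/\log^2n\rfloor}/\eta_n\to1$.

The letter $C$ denotes constants that depend neither on $n$ nor on the design, and $n$ is always large. **We write $A\lesssim B$ if $A\le n^CB$**, and $A\approx B$ if this holds in both directions. We also put $\kappa=\kappa_n=(d!\,n)^{1/d}$.

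Under (A2) we have $\eta_n\gtrsim1$. The set $K_n$ contains a cube of side $\eta_n/C$ centred at $z$ and lies within distance $C\eta_n$ of $z$. For polynomials $P$ of degree at most $L$, where $L\ge2$, and for $x\in K_n$ and $\rho\le1/2$,
$$\max_{K_n}|\nabla P|\le \eta_n^{-1}L^C\max_{K_n}|P|,\qquad \operatorname{vol}\{y\in K_n:|y-x|\le\rho\}\ge(\eta_n\rho)^C.\tag{2.2}$$
In case (a), Pawłucki and Pleśniak (1986) show that $K$ is uniformly polynomially cuspidal. This gives the volume bound and, as they prove, the Markov inequality. In case (b) the bounds follow from convexity and Wilhelmsen (1974).

## 3 Estimates for the posterior processes under arbitrary designs

Let $V_n\subset\mathcal H$ consist of the functions vanishing at $x_1,\dots,x_n$, and let $\Pi_n$ be the projection onto $V_n$. For the centred process with covariance $c$, conditioned on its values at the design, let $v_n(x)$ be the standard deviation at $x$. Let $S_n(x)$ be the covariance of its gradient. Then
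$$v_n(x)=\|\Pi_nc_x\|=\max|u(x)|,\qquad e^TS_n(x)e=\max\,(e\cdot\nabla u(x))^2,$$
with maxima over the unit ball of $V_n$. Put
$$s_n=(\operatorname{tr}S_n)^{1/2},\qquad M_n=\max_{K_n}v_n.$$
With the convention $K_i=K_{n_0}$ for $i<n_0$, the sequence $M_n$ is nonincreasing and at most $1$.

**Lemma 1.** *Let $\lambda$ be a linear combination of evaluations at $x_1,\dots,x_n$ and of derivatives of order at most two at one point of $\mathcal X$. Let $u\in\mathcal H$ represent $\lambda$. Then $|\lambda F|\lesssim\|u\|$ for each fixed tempered $F$. Also $\|Pu\|\lesssim\|u\|$ for polynomials $P$ of degree at most two with bounded coefficients.*

**Proof.** Define $A_j\phi_\alpha=\sqrt{\alpha_j}\,\phi_{\alpha-e_j}$, as in Bargmann (1961). Its adjoint is multiplication by the $j$-th coordinate. Moreover $A_jc_y=y_jc_y$, and $\|A_j^*u\|^2=\|u\|^2+\|A_ju\|^2$.

Let $E$ be spanned by $m$ sections $c_y$ at distinct points of a fixed bounded set, and let $u_1,\dots,u_m$ be their Gram–Schmidt basis. The matrix $T_{il}=\langle u_i,A_ju_l\rangle$ is upper triangular with bounded diagonal. Bessel's inequality gives
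$$\sum_lT_{il}^2\le\|A_j^*u_i\|^2=1+\sum_lT_{li}^2.$$
Summing over $i\le r$ and cancelling yields $\sum_{i\le r<l}T_{il}^2\le r$. Summing over $r$ then gives $\sum_{i<l}T_{il}^2\le m^2$. So each $A_j$ preserves $E$ and has norm at most $C+m$ there. For fixed $k$ and $u\in E$, it follows that
$$\sum_\alpha(1+|\alpha|)^ku_\alpha^2\le C\sum_{|\beta|\le k}\|A^\beta u\|^2\le C(C+m)^{2k}\|u\|^2.$$

Approximating derivatives by difference quotients and using Fatou's lemma extends this bound to the representer of $\lambda$, with $m\le n+C$. Both claims follow, the first by applying Cauchy–Schwarz to $\lambda F=\sum F_\alpha u_\alpha$. ∎

**Lemma 2.** *On $\mathcal X$,*
$$v_n^2I\lesssim S_n\approx\hat\Sigma_n,\qquad \Delta_n\approx1,\qquad \big|\hat\Sigma_n^{-1/2}(\nabla\hat\mu_n-\nabla f)\big|\lesssim1.$$
*Consequently,*
$$v_n\lesssim t_n\lesssim\frac{s_n}{s_n+|\nabla f|}.\tag{3.1}$$

**Proof.** Suppose $v_n(x)>0$. Let $u=\Pi_nc_x/v_n(x)$, and let $e$ be a unit vector. The function $y\mapsto e\cdot(y-x)\,u(y)$ belongs to $V_n$ and has norm $\lesssim1$ by Lemma 1. Its derivative at $x$ in direction $e$ is $v_n(x)$. This proves the first inequality.

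For $\lambda$ as in Lemma 1, the variance under $\hat c$ is $\|\lambda\|^2+\sum_l(\lambda h_l)^2\approx\|\lambda\|^2$. Minimizing over the coefficients of the evaluations at the design gives $S_n\approx\hat\Sigma_n$.

Lemma 1 also bounds $|\lambda(f-\mu_0)|$ by $n^C$ times the standard deviation under $\hat c$. Applied to combinations of evaluations, this gives $\Delta_n\approx1$. Applied to the prediction error of $e\cdot\nabla g(x)$, for all $e$, it gives the third bound.

Hence $1/t_n\approx1+|S_n^{-1/2}\nabla f|$. Since $|\nabla f|/s_n\le|S_n^{-1/2}\nabla f|\lesssim1/v_n$, we obtain (3.1). ∎

**Lemma 3.** *The following bounds hold.*

1. *With $\ell_0=\lceil\kappa\rceil$, we have $M_n\ge(\eta_n/C)^{\ell_0}/\sqrt{\ell_0!}\ge e^{-C\kappa\log n}$.*
2. *We have $\max_{K_n}s_n\lesssim M_n$ and $\operatorname{vol}\{x\in K_n:v_n\ge M_n/4\}\gtrsim1$.*
3. *For fixed $A$ and all $\delta\ge\exp(-n^A)$, we have $\int_{\mathcal X\cap\{v_n\le\delta\}}s_n\lesssim\delta$.*

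**Proof.** Since $\binom{\ell_0+d}{d}>n$, some nonzero polynomial $P=\sum_{|\alpha|\le\ell_0}P_\alpha(x-z)^\alpha$ vanishes on the design. Normalize its maximum modulus on the cube inside $K_n$ to be one. Then $|P_\alpha|\le(C/\eta_n)^{\ell_0}$. The function $e^{-|x-z|^2/2}P$ belongs to $V_n$, and its squared norm is $\sum\alpha!P_\alpha^2\le\ell_0!\,(C/\eta_n)^{2\ell_0}$. This gives (1).

Put $\Phi(x)=\Pi_nc_x$, so that $v_n=\|\Phi\|$ and $s_n^2=\sum_j\|\partial_j\Phi\|^2$. The map $x\mapsto c_x$ is entire. Projecting its Taylor polynomial gives an $\mathcal H$-valued polynomial $\Psi$ of degree $L\lesssim1$ that approximates $\Phi$ in $C^1(\mathcal X)$ to within $\exp(-n^A)$. We may take $A\ge2$, which makes this error negligible compared with $M_n$.

Apply (2.2) to $P=\langle\Psi,u\rangle$ for unit vectors $u$. This gives the first claim in (2). Iterating (2.2) in Taylor's formula gives, for $x_0\in K_n$,
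$$|P(x)-P(x_0)|\le\big(e^{n^C|x-x_0|}-1\big)\max_{K_n}|P|.$$
Choose $x_0$ to maximize $v_n$, and take $u$ parallel to $\Phi(x_0)$. Then $v_n\ge M_n/4$ on $K_n$ within distance $n^{-C}$ of $x_0$. The volume bound in (2.2) finishes (2).

On a line parallel to an axis, $\Psi$ takes values in a space of dimension at most $L+1$. Each of its orthonormal coordinates $\Psi_i$ has at most $L$ intervals of monotonicity, so $\int_{\{|\Psi_i|\le2\delta\}}|\Psi_i'|\le4L\delta$. Sum over $i$, integrate over parallel lines, and sum over the axes to obtain (3). ∎

The next lemma limits the number of informative evaluations near the stationary set. Put $T(\gamma)=\{x\in\mathcal X:|\nabla f(x)|\le\gamma\}$.

**Lemma 4.** *For small $\gamma$, we have $\operatorname{vol}T(\gamma)\le C\gamma^{1/C}$. If also $0<\delta\le\min(\gamma,1/n)$, then*
$$\#\{i<n:\ x_{i+1}\in T(\gamma),\ v_i(x_{i+1})\ge\delta\}\le C\,\frac{\log^d(1/\delta)}{\log(1/\gamma)}.$$

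**Proof.** Choose a partial derivative $F$ of $f$ that is not identically zero. Near a zero of $F$ in $\mathcal X$, take centred real coordinates $(\xi,\tau)$ with $F(0,\cdot)\not\equiv0$. By Weierstrass preparation, $F$ is a nonvanishing multiple of a function $W(\xi,\tau)$ that is a monic polynomial of some degree $k$ in $\tau$. We may assume that this holds near a closed complex polydisc $\{|\xi|_\infty\le2\rho',\ |\tau|\le2\rho\}$, with all roots in $|\tau|\le\rho$.

Finitely many of the half-sized polydiscs cover $T(\gamma)$ for all small $\gamma$. For fixed $\xi$, the real set $\{\tau:|W|\le C\gamma\}$ has length at most $C\gamma^{1/k}$. This proves the volume bound.

Now let $\|u\|\le1$, so that $|u|\le C$ on the polydisc. For an integer $J\ge1$ and $|\tau|\le\rho$, Cauchy's formula gives
$$u(\xi,\tau)=R(\xi,\tau)+\frac1{2\pi i}\oint_{|\zeta|=2\rho}\frac{W(\xi,\tau)^J}{W(\xi,\zeta)^J}\,\frac{u(\xi,\zeta)}{\zeta-\tau}\,d\zeta,$$
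where $R$ is holomorphic in $\xi$ and is a polynomial of degree less than $kJ$ in $\tau$. The integral is at most $C(C|W|)^J$ in modulus. Hence $|R|\le C^{J+1}$, and $|u-R|\le C(C\gamma)^J$ on $T(\gamma)$.

Truncating the Taylor series of $R$ at degree $L$ in each coordinate of $\xi$ costs at most $C^{J+1}2^{-L}$ on the half-sized polydisc. Take $J$ of order $\log(1/\delta)/\log(1/\gamma)$ and $L$ of order $\log(1/\delta)$. On $T(\gamma)$, the unit ball of $\mathcal H$ then lies within $\delta^3$ of a space of piecewise polynomials of dimension
$$r\le CJL^{d-1}\le C\log^d(1/\delta)/\log(1/\gamma).$$

Suppose that $m>2r$ indices are counted in the statement. The correlation matrix of their points has all eigenvalues at most $m$, and all but $r$ of them at most $m\delta^6$. Its determinant is at least $\delta^{2m}$, because conditioning on fewer points increases variances. Thus
$$\delta^{2m}\le m^m\delta^{6(m-r)}<(m\delta^3)^m\le\delta^{2m},$$
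a contradiction. ∎

## 4 Almost sure convergence of the design to the equilibrium measure

Let $K\subset\mathbb R^d$ be compact with nonempty interior, and let $\omega_K$ be its pluripotential equilibrium measure. This probability measure is affinely equivariant and gives no mass to the zero set of a nonzero entire function. For a box it is the product of the arcsine laws on the sides. For the unit ball its density is proportional to $(1-|u|^2)^{-1/2}$ (Bedford and Taylor, 1986; Klimek, 1991).

For a set $Y$ of $N=\binom{\ell+d}{d}$ points, write $\operatorname{VDM}(Y)=|\det(y^\alpha)_{y\in Y,\,|\alpha|\le\ell}|$. We use the following theorem of Berman et al. (2011), stated as Theorem 7 in Bloom et al. (2012). If $Y_\ell\subset K$ and
$$\operatorname{VDM}(Y_\ell)\ge e^{-o(\ell N)}\max_{F\subset K,\ |F|=N}\operatorname{VDM}(F),\tag{4.1}$$
then the empirical measures of $Y_\ell$ converge weakly to $\omega_K$. Missing degrees can be filled with maximizers, so this applies along any sequence of degrees tending to infinity.

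Call a design *nearly greedy* if, for some $C$, all but $O(n/\log^2n)$ of the indices $i<n$ satisfy
$$v_i(x_{i+1})\ge e^{-C\sqrt{\kappa_i}}\,M_i.\tag{4.2}$$

**Lemma 5.** *Let the design be nearly greedy, with $x_{i+1}\in K_i$ for $i\ge n_0$. In case (a), the empirical law of the $x_i$ converges to $\omega_K$. In case (b), the same holds for $(x_{i+1}-z)/\eta_i$.*

**Proof.** Constants in this proof may depend on the design. We use an elementary fact three times. If $m$ vectors lie within distance $\delta$ of a subspace of dimension at most $j-1$, then the $j$-th largest eigenvalue of their Gram matrix is at most $m\delta^2$.

Let $X$ consist of the points $x_{i+1}$ that satisfy (4.2) and have $n/\log^2n\le i<n$. Then $m=|X|=n-O(n/\log^2n)$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of their correlation matrix. Each point of $X$ is among $x_1,\dots,x_{j-1}$ or belongs to $K_{j-1}$. Hence $\lambda_j\le nM_{j-1}^2$.

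On the other hand, (4.2) and Lemma 3(1) give
$$\prod_{j\le m}\lambda_j\ge e^{-Cn\sqrt\kappa}\prod_{i<n}M_i^2\ge e^{-Cn\kappa/\log n}\prod_{j\le m}M_{j-1}^2.$$
Therefore
$$\sum_{j\le m}\log\frac{nM_{j-1}^2}{\lambda_j}\le\frac{Cn\kappa}{\log n},\tag{4.3}$$
and every summand is nonnegative. In particular, the number $r$ of eigenvalues with $\lambda_j\ge e^{-\kappa}M_n^2$ is $n-O(n/\log n)$.

We next pass to polynomials. Put $\ell=\ell_0+\lceil\ell_0/\sqrt{\log n}\rceil$, so that $N=\binom{\ell+d}{d}=(1+o(1))n$. Define $\psi(x)=(\phi_\alpha(x-z))_{|\alpha|\le\ell}\in\mathbb R^N$. The kernel $c(x,y)-\psi(x)\cdot\psi(y)$ is positive semidefinite, and its diagonal is at most $|x-z|^{2\ell}/\ell!$. On $X$, Lemma 3(1) bounds this by
$$\frac{(C\eta_n)^{2\ell}}{\ell!}\le C^\ell\ell_0^{-(\ell-\ell_0)}M_n^2\le\frac{e^{-\kappa}M_n^2}{2n}.$$

So for $j\le r$, the $j$-th eigenvalue of the Gram matrix of $\psi(X)$ is at least $\lambda_j/2$. The principal minors of order $r$ sum to at least the product of the top $r$ eigenvalues, and there are at most $2^n$ of them. By (4.3), there are $y_1,\dots,y_r\in X$ whose $\psi$-vectors have Gram determinant at least
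$$e^{-o(n\kappa)}\prod_{j\le r}M_{j-1}^2.$$

Let $F\subset K_n$ maximize $\operatorname{VDM}$, and let $\nu_1\ge\dots\ge\nu_N>0$ be the eigenvalues of the Gram matrix of $\psi(F)$. This matrix is dominated by the correlation matrix of $F$. Thus $\nu_j\le NM_{j-1}^2$ for $j\le r$.

For $j=r+1,\dots,N$, choose $y_j\in F$ so that $\psi(y_j)$ is farthest from the span of its predecessors. The squared distance is at least $\nu_j/N$. The resulting set $Y$ satisfies
$$(\det\psi(Y))^2\ge e^{-o(n\kappa)}\prod_{j\le N}\nu_j=e^{-o(n\kappa)}(\det\psi(F))^2.$$
The factorials cancel and the Gaussian factors contribute $e^{O(n)}$. Hence $\operatorname{VDM}(Y)\ge e^{-o(\ell N)}\operatorname{VDM}(F)$.

In case (a) this is (4.1). In case (b), there are $\varepsilon_n\to0$ such that $Y-z\subset(1+\varepsilon_n)\eta_nK$ and $K_n-z\supset(1-\varepsilon_n)\eta_nK$. The Vandermonde determinant is translation invariant and homogeneous of degree at most $\ell N$. So $(Y-z)/((1+\varepsilon_n)\eta_n)$ satisfies (4.1).

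Finally, $Y$ differs from $\{x_1,\dots,x_n\}$ in $o(n)$ points, and $\eta_i/\eta_n\to1$ uniformly over the retained indices. The lemma follows. ∎

**Theorem 6.** *Assume (A1) and (A2)(a), and run Algorithm 1 with the RB weight. Then almost surely*
$$\frac1n\sum_{i\le n}\delta_{x_i}\to\omega_K\qquad\text{and}\qquad\frac1n\sum_{n_0\le i<n}q_i(x)\,dx\to\omega_K$$
*weakly. The limit gives no mass to the stationary points of $f$. If $K=\mathcal X$, it is the product arcsine law.*

**Proof.** We show that the design is nearly greedy under either case of (A2). Here $w_n=t_n^p$ with fixed $p>2$. By (3.1) and Lemma 3(2), $Z_n\gtrsim M_n^p$.

Put $\gamma_n=e^{-\sqrt\kappa}$. On $K_n\setminus T(\gamma_n)$, the same two results give $w_n\lesssim\gamma_n^{-p}M_n^{p-1}s_n$. Lemma 3(3) therefore yields
$$q_n\{x\notin T(\gamma_n):\ v_n(x)\le\gamma_n^{p+1}M_n\}\lesssim\gamma_n.\tag{4.4}$$

We also have $w_n\le t_n\lesssim\min(1,s_n/|\nabla f|)$. Put $\delta_n=\exp(-C_1\kappa\log n)$. Splitting according to whether $|\nabla f|\le\sqrt{\delta_n}$ gives
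$$q_n\{v_n\le\delta_n\}\lesssim M_n^{-p}\Big(\operatorname{vol}T\big(\sqrt{\delta_n}\big)+\sqrt{\delta_n}\Big).\tag{4.5}$$
By Lemmas 3(1) and 4, this probability is at most $n^{-2}$ once $C_1$ is large enough.

Both bounds are summable. Almost surely, then, every large $i$ has $v_i(x_{i+1})\ge\delta_i$, and satisfies (4.2) unless $x_{i+1}\in T(\gamma_i)$. By Lemma 4, the number of these exceptions with $n/2\le i<n$ is at most
$$C(\kappa\log n)^d/\sqrt\kappa=O\big(n^{1-1/(2d)}\log^dn\big).$$
Summing over dyadic blocks shows that the design is nearly greedy.

Lemma 5 gives the first limit. The second follows from the strong law for the bounded martingale differences $\varphi(x_{i+1})-\int\varphi q_i$, with $\varphi$ in a countable dense subset of $C(\mathcal X)$. ∎

RB let the tolerance decrease, and recommend logarithmic decay in moderate and high dimensions. The constraint then forces the points towards a minimum. The next theorem measures what the Gaussian process adds to this.

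**Theorem 7.** *Assume (A1). Suppose that $z$ is the only stationary point in $\mathcal X$ with positive semidefinite Hessian, and that it is interior and nondegenerate. Run Algorithm 1 with the RB weight and $K_n=\overline{B(\eta_n)}$. Here $\eta_n$ is any schedule allowed in (A2)(b), such as $C/\log(10+n)$.*

*Almost surely, the empirical law of $\nabla f(x_{n+1})/\eta_n$ converges to the law on the unit ball with density proportional to $(1-|u|^2)^{-1/2}$.*

**Proof.** By compactness, $K_n$ shrinks to $z$. Put $H=\nabla^2f(z)$. The function $|\nabla f|^2$ has Hessian $2H^2\succ0$ at $z$, so $K_n$ is eventually convex. Since $\nabla f(x)=H(x-z)+O(|x-z|^2)$, condition (A2)(b) holds with $K=\{u:|Hu|\le1\}$.

The design is nearly greedy by the proof of Theorem 6. Apply Lemma 5 and the affine equivariance of $\omega_K$. ∎

The limiting law of $|\nabla f|^2/\eta_n^2$ is thus $\operatorname{Beta}(d/2,1/2)$. Uniform draws from $K_n$, which ignore the data, give $\operatorname{Beta}(d/2,1)$. The former law is strictly stochastically larger, because the ratio of the two densities is increasing.

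**Remark 8.** The posterior mean is nevertheless very accurate. In the setting of Theorem 6, almost surely,
$$\max_K|\nabla\hat\mu_n-\nabla f|\le\exp\{-\tfrac12\kappa\log\kappa+O(\kappa)\}.$$
To see this, take $r$ from the proof of Lemma 5 and truncate the kernel at the largest degree $\ell_1$ with $\binom{\ell_1+d}{d}<r$. This gives $e^{-\kappa}M_n^2\le\lambda_r\le nC^{\ell_1}/\ell_1!$, where $\ell_1=\kappa-O(\kappa/\log n)$. Lemmas 2 and 3 bound the gradient error by $n^CM_n$.

## 5 Phase transition in the learning rate

In this section $d=1$ and $K_n=\mathcal X$. We use the general weight (2.1), with $\theta\ge0$ and
$$\max(2,1+\theta)\le p_n\le n^C\quad\text{for large }n.\tag{5.1}$$
This covers the exact posterior at every positive learning rate. It also covers the RB weight, with or without the determinant restored.

Suppressing the index $n$, put
$$r=(\Delta_n\hat\Sigma_n)^{1/2},\qquad R=(r^2+\hat\mu_n'^2)^{1/2},\qquad y=\hat\mu_n'/r.$$
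Then $r\approx s_n$ and $t=r/R$. After dropping a factor that does not depend on $x$,
$$w=r^{-\theta}(1+y^2)^{-p/2}=t^{p-\theta}R^{-\theta}=r^{p-\theta}R^{-p}.$$

**Lemma 9.** *For any design, the quantities $r$, $|r'|$, $|\hat\mu_n'-f'|$ and $|\hat\mu_n''-f''|$ are at most $\epsilon_n=n^{-n/4}$ on $\mathcal X$. Moreover, with $e=|x_{n+1}-x|$,*
$$v_{n+1}(x)\le e\,v_n(x),\qquad e^2s_n(x)\lesssim s_{n+1}(x)\le v_n(x)+e\,s_n(x).\tag{5.2}$$

**Proof.** A unit vector $u\in V_n$ satisfies $|u^{(n)}|^2\le(2n-1)!!$. By Rolle's theorem, $u^{(j)}$ has $n-j$ zeros in $\mathcal X$. Hence $|u^{(j)}|\le C^n\sqrt{n!}/(n-j)!$ for $j=1,2$. This bounds the conditional standard deviations of the first two derivatives under $c$.

As in Lemma 2, the standard deviations under $\hat c$ and the prediction errors are at most $n^C$ times larger. Also $|r'|/\sqrt{\Delta_n}$ is at most the conditional standard deviation of the second derivative under $\hat c$. The first assertion follows.

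Division by $\xi-x_{n+1}$ is a contraction from $V_{n+1}$ into $V_n$. Indeed, after translating $x_{n+1}$ to zero, it sends $\phi_j$ to $\phi_{j-1}/\sqrt j$. This gives the two upper bounds in (5.2).

For the lower bound, multiply the extremal function for $s_n(x)$ by $(\xi-x)^2-e^2$. The product belongs to $V_{n+1}$ and has norm $\lesssim1$ by Lemma 1. Its derivative at $x$ has modulus $e^2s_n(x)$. ∎

**Theorem 10.** *Assume (A1) and (5.1). Suppose that the set $\mathcal Z$ of stationary points in $\mathcal X$ is nonempty, and that all of them are interior and nondegenerate. Then the following hold almost surely.*

1. *If $\theta<1$, the empirical law of the design converges to the arcsine law on $\mathcal X$.*
2. *If $\theta=1$, both $q_n$ and the empirical law converge to the probability measure proportional to $\sum_{z\in\mathcal Z}\delta_z/|f''(z)|$.*
3. *If $\theta>1$, the sequence $x_n$ converges to a single, possibly random, point of $\mathcal Z$.*

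**Proof.** *The case $\theta<1$.* Put $\gamma=e^{-\sqrt n}$. By (3.1) and Lemma 3(2), there is $t_*=n^{-C}M_n$ such that $t\ge t_*$ on a set of length $\gtrsim1$. Since $R\le C$, we get $Z_n\gtrsim t_*^{p-\theta}$.

Lemma 2 gives $R\gtrsim|f'|$, and the zeros of $f'$ are simple. Hence $\int_{\{R\le\rho\}}R^{-\theta}\lesssim\rho^{1-\theta}$. For a sufficiently large constant $A$, it follows that
$$q_n\{t\le\gamma t_*\}\lesssim\gamma,\qquad q_n\{R\le e^{-n^A}\}\le n^{-2}.$$
Let $G$ be the complement of these two sets. On $G$ we have $r\ge e^{-2n^A}$. We claim that
$$q_n(x)\lesssim1/R(x),\qquad x\in G.\tag{5.3}$$

By Lemma 9, $R$ is $C$-Lipschitz. So $R\le(1+1/p)R(x)$ on an interval $J\subset\mathcal X$ of length $R(x)/(Cp)$ that contains $x$. As in Lemma 3, now with $\hat c$, the function $r$ is within $r(x)/(8p)$ of the norm of a Hilbert-valued polynomial of degree $\lesssim1$.

Apply Markov's inequality on $J$, near the point where this norm is largest. It gives $r\ge(1-1/(2p))r(x)$ on a subinterval of length $\gtrsim R(x)$. On that subinterval $w=r^{p-\theta}R^{-p}\ge w(x)/C$, which proves (5.3).

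Split $G$ into $\lesssim1$ dyadic pieces of the form $\{\rho<R\le2\rho,\ \varsigma<s_n\le2\varsigma\}$. In each piece, Lemma 3(3) shows that $\{v_n\le\gamma s_nR\}$ has length $\lesssim\gamma\rho$. By (5.3), its probability is $\lesssim\gamma$. The Borel–Cantelli lemma now shows that eventually, at $x=x_{n+1}$,
$$R>e^{-n^A},\qquad v_n\ge\gamma s_nR\ge\gamma^3M_nR^2.$$

Thus (4.2) holds whenever $R\ge\gamma$. For the other steps in $[n/2,n)$, cover the possible values of $R$ by $O(\log n)$ intervals $[\rho^2,\rho]$ with $\rho\le e^{-\sqrt{n/2}}$. The points belonging to one interval lie in $T(\sqrt\rho)$ and have $v_i(x_{i+1})\ge\rho^4e^{-Cn\log n}$. By Lemma 4 there are $O(\sqrt n\log n)$ of them. The design is therefore nearly greedy, and Lemma 5 proves (1).

*Local masses for $\theta\ge1$.* Fix disjoint closed intervals $U_z\subset\mathcal X$ about the points of $\mathcal Z$, on which $|f''|\ge1/C$. Put $Y=\epsilon_n^{-1/2}$. If $|y(x)|\le Y$, then Lemma 9 places $x$ within $C\sqrt{\epsilon_n}$ of some $z\in\mathcal Z$, and
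$$ry'=\hat\mu_n''-yr'=f''(z)+o(1).$$
At the two ends of $U_z$, the values of $y$ have opposite signs and modulus greater than $Y$. So $E_z=U_z\cap\{|y|\le Y\}$ is an interval, which $y$ maps bijectively onto $[-Y,Y]$. It contains $z$, since $|y(z)|\lesssim1$ by Lemma 2.

On $E_z$ we have $|(\log r)'|\le C\epsilon_n|y'|$, so $r=(1+o(1))r(z)$. Changing variables gives
$$\int_{E_z}w=(1+o(1))\,I_n\,\frac{r(z)^{1-\theta}}{|f''(z)|},\qquad I_n=\int_{-Y}^Y(1+y^2)^{-p/2}\,dy\gtrsim1.\tag{5.4}$$

Let $\hat z\in E_z$ be the zero of $\hat\mu_n'$. Lemma 9 gives $R\ge(|x-\hat z|+r(z))/C$ on $U_z$, and $R\ge1/C$ outside these intervals. Outside $\bigcup E_z$ we have $w\le Y^{-1}R^{-\theta}$. Hence
$$\int_{\mathcal X\setminus\bigcup E_z}w\le\frac CY\sum_{z\in\mathcal Z}\begin{cases}\log(1/r(z)),&\theta=1,\\ r(z)^{1-\theta},&\theta>1.\end{cases}\tag{5.5}$$

*The case $\theta=1$.* Here $Z_n\gtrsim1$, and $w\le1/R\lesssim1/s_n(z)$ on $U_z$. By Borel–Cantelli, eventually $|x_{n+1}-z|\gtrsim s_n(z)$ for every $z\in\mathcal Z$. Then (5.2) gives $s_{n+1}(z)\gtrsim s_n(z)^3$, so $\log(1/s_n(z))=O(3^n)$.

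Since $Y=n^{n/8}$, the remainder (5.5) is negligible compared with (5.4). This gives the limit of $q_n$. The martingale strong law gives the same limit for the empirical law.

*The case $\theta>1$.* Put $m_n=\min_{z\in\mathcal Z}s_n(z)$. By (5.4), (5.5) and Borel–Cantelli, every late draw $x_{n+1}$ falls in some $E_z$ with $s_n(z)\lesssim m_n$. We then say that step $n$ visits $z$. From (5.2) and $v_n\lesssim s_n$ we obtain two facts.

- If step $n$ does not visit $z$, then $s_{n+1}(z)\gtrsim s_n(z)$.
- If steps $n<n'$ both visit $z$, then $s_{n'+1}(z)\lesssim\sqrt{\epsilon_n}\,s_n(z)\lesssim\sqrt{\epsilon_n}\,m_n$.

Suppose that late consecutive steps always visit different points. If step $n+1$ visits $z$, the first fact gives $m_{n+1}\gtrsim s_{n+1}(z)\gtrsim m_n$. But among $|\mathcal Z|+1$ consecutive steps, two visit the same point. The second fact then gives $m_{n+|\mathcal Z|+1}\lesssim\sqrt{\epsilon_n}\,m_n$, a contradiction.

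So for some arbitrarily large $n$, steps $n$ and $n+1$ visit the same $z$. Then $s_{n+2}(z)\lesssim\sqrt{\epsilon_n}\,m_n$, whereas $s_{n+2}(z')\gtrsim m_n$ for every $z'\ne z$. Step $n+2$ must therefore visit $z$ too. By induction all later steps do, and $x_n\to z$. ∎

## 6 Bayesian characterization of the local minima without infill

We return to general $d$ and give a recursion that converges to the minima. RB suggest, as future work, replacing the true derivatives in their prior by those of the process. We do this by taking $K_n=\mathcal X$ and
$$w_n(x)=\pi\big(\nabla g(x)=0\mid D_n\big)\;P\big(\nabla^2g(x)\succ0\mid\nabla g(x)=0,\ D_n\big),\tag{6.1}$$
where $\pi$ is the exact posterior density. Only values of $f$ are used.

The prior may now be any process $g=\mu_0+\sigma g_0$ with the following properties.

- The mean $\mu_0$ and the paths of the centred Gaussian process $g_0$ are $C^3$ near $\mathcal X$.
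- The scale $\sigma>0$ is independent of $g_0$, and $E\sigma^{-d}<\infty$.
- Values of $g_0$ at finitely many distinct points, together with its gradient and distinct Hessian entries at any one point, are jointly nondegenerate.

The prior of RB qualifies, as do Matérn priors with smoothness greater than three.

For $u\in C^2(\mathcal X)$, define
$$\Lambda_u=\sum_z\frac{\delta_z}{\det\nabla^2u(z)},$$
where the sum runs over the nondegenerate interior local minima of $u$.

**Theorem 11.** *Let $f$ be drawn from the prior, and run Algorithm 1 with (6.1). Almost surely, $w_n(x)\,dx\to\Lambda_f$ weakly, and the posterior probability of the true number of interior local minima tends to one. If this number is positive, both $q_n$ and the empirical law of the design converge to $\Lambda_f/\Lambda_f(\mathcal X)$.*

**Proof.** Each input is chosen from past data and independent randomness. Hence the usual posterior is the conditional law of $f$ given $D_n$. Almost surely all stationary points are nondegenerate (Azaïs and Wschebor, 2009, Proposition 6.5).

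Given $\sigma$, apply the weighted Kac–Rice formula (ibid., Theorem 6.4). It states that the expected sum of a bounded continuous weight over the stationary points equals the integral over $x$ of the density of $\nabla f(x)$ at zero, times the conditional mean of the weight multiplied by $|\det\nabla^2f(x)|$. Approximate the weight $1\{\nabla^2f\succ0\}/\det\nabla^2f$ from below, and then average over $\sigma$. The determinants cancel, leaving
$$\int\varphi\,w_n=E\big[\Lambda_f(\varphi)\mid D_n\big],\qquad\varphi\in C(\mathcal X).\tag{6.2}$$

The same formula without data gives $E\Lambda_f(\mathcal X)\le C\,E\sigma^{-d}<\infty$. Let $\mathcal F$ be generated by all the data, and let $\Gamma$ be the conditional law of $f$ on $C^2(\mathcal X)$ given $\mathcal F$. Martingale convergence yields
$$w_n(x)\,dx\to\bar\Lambda=\int\Lambda_u\,\Gamma(du),$$
and $\bar\Lambda$ is finite. We must show that $\Lambda_u$ is $\Gamma$-almost surely constant.

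Let $\mathcal D$ be the closure of the design. If an open set from a countable base has positive $\bar\Lambda$-mass, its $q_n$-probabilities are eventually bounded below. By the conditional Borel–Cantelli lemma, it contains a design point. Thus $\bar\Lambda$ is carried by $\mathcal D$, and so is $\Lambda_u$ for $\Gamma$-almost every $u$.

Next we identify $\Gamma$, following Bect et al. (2019). Given $\sigma$, the standardized one-step prediction errors are independent $N(0,\sigma^2)$ variables. So $\sigma$ is $\mathcal F$-measurable. The conditional finite-dimensional laws given $(\sigma,D_n)$ are Gaussian, and their characteristic functions converge to those under $\Gamma$. Hence $\Gamma$ is Gaussian. Its Cameron–Martin space $V$ consists of the functions in the reproducing kernel space of $g_0$ that vanish on $\mathcal D$.

Fix a realization of the data and a nonzero $h\in V$. Under $\Gamma$ we can write $u=u_0+\xi h$, where $\xi$ is a nondegenerate normal variable independent of $u_0$. By Fubini's theorem, almost every $u$ has two properties:

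- the measure $\Lambda_{u+\tau h}$ is carried by $\mathcal D$ for almost every real $\tau$;
- the function $\tau\mapsto\Lambda_{u+\tau h}(\mathcal X)$ is locally integrable.

Let $z$ be a nondegenerate interior minimum of such a $u$, with Hessian $H$. For small $\tau$, the function $u+\tau h$ has a nondegenerate minimum $z(\tau)$, with $z'(0)=-H^{-1}\nabla h(z)$. The first property and continuity give $h(z(\tau))=0$. Differentiating yields $\nabla h(z)^TH^{-1}\nabla h(z)=0$, so $\nabla h(z)=0$.

Thus $z$ is stationary for every $u+\tau h$, with Hessian $H+\tau\nabla^2h(z)$. Suppose that $\nabla^2h(z)\ne0$. The interval of $\tau$ on which this matrix is positive definite then has a finite endpoint. The determinant is a polynomial in $\tau$ that vanishes there, so its reciprocal is not integrable near that endpoint. This contradicts the second property. Hence $\nabla^2h(z)=0$.

Apply this to a countable orthonormal basis of $V$. If $u$ and $\tilde u$ are independent draws from $\Gamma$, their difference lies almost surely in the $C^2$-closure of $V$ (Bogachev, 1998, Theorem 3.6.1). Its gradient and Hessian therefore vanish at every nondegenerate interior minimum of either draw. So $\Lambda_u=\Lambda_{\tilde u}$, and $\bar\Lambda=\Lambda_f$.

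The number of atoms of $\Lambda_f$ is now $\mathcal F$-measurable, and Lévy's zero–one law gives the claim about its posterior. The remaining claims follow by normalization and the martingale strong law. ∎

## 7 Examples

### 7.1 Example 1

The first example of RB is $f(x)=2x^3-3x^2-12x+6$, whose minimum is at $2$. Their initial prior support $B(1)$ has endpoints $\frac12+\sqrt{\frac94\mp\frac16}$, which are approximately $1.943$ and $2.055$.

If this support is kept, Theorem 6 gives the arcsine law on it. The central tenth of the interval, which contains the minimum, receives about $6.4\%$ of the points. The two outer twentieths together receive about $28.7\%$.

### 7.2 Example 2

Their second example is $f(x)=\sin x$ on $[-10,10]$, which has six stationary points. With the exact posterior density of a zero derivative, each has limiting frequency $1/6$. With learning rate $0.99$, the points follow the arcsine law on $[-10,10]$. With learning rate $1.01$, five of the six stationary points are eventually abandoned.

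## 8 Summary and conclusion

### 8.1 The mechanism

Formula (5.4) explains the three regimes. The mass near a stationary point is proportional to $r(z)^{1-\theta}$, and visits make $r(z)$ extremely small. Visits therefore discourage further visits when $\theta<1$ and encourage them when $\theta>1$, as in a nonlinear urn (Pemantle, 2007).

In the first case the tails of the pseudo-posterior take over. They favour large posterior variance, which leads to the equilibrium measure. For the exact Bayesian weight there is no drift, since (6.2) makes the unnormalized posterior a martingale.

### 8.2 Scope and open questions

Our results concern exact draws and exact arithmetic, with one evaluation per stage. Theorem 7 assumes a single minimum and a slowly decreasing tolerance, so it does not cover the quadratic schedule that RB use in low dimensions. Theorem 11 holds for almost every prior path and gives no rate. We have proved the full trichotomy only for $d=1$, and we leave open whether it holds in higher dimensions.
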